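\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dd}{\mathcal{D}_\diamond}

\begin{document}

\title{Tight bounds for learning fermionic unitaries with many weak non-Gaussian gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $n$-mode fermionic circuit with $t$ non-Gaussian gates of constant weight can be learned in diamond distance in polynomial time when $t=O(\log n)$. We determine how far this range extends when the gates are weak. We allow arbitrary Gaussian unitaries between layers of disjoint non-Gaussian gates, and define the interaction time $\lambda$ as the sum over layers of the largest rotation angle. For every fixed $\lambda>0$ and fixed error $\epsilon\le 1/10$, the query complexity is $n^{\Theta(1)}N^{\Theta(\log N)}$, where $N=\min(n,t)$. Efficient learning is therefore possible exactly up to $t=\exp(O(\sqrt{\log n}))$, and $n$ gates require $n^{\Theta(\log n)}$ queries however small the constant $\lambda$ is. The lower bound is unconditional, and the running time of an explicit algorithm matches it up to constants in the exponents. The same construction gives complexity $n^{2^{\Theta(L)}}$ for $L$ layers of arbitrary strength, at fixed error and with $L$ between a constant and $\log_2 n$. It also gives $n^{\Theta(\log n/\log\log n)}$ at error $1/n$ for $n$ gates of constant total angle, a classically simulable class.
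\end{abstract}
\maketitle

\section{INTRODUCTION}

Fermionic Gaussian unitaries can be learned from polynomially many queries \cite{ODMZ,CZ}, and it is natural to ask how much interaction can be added before this fails. So far, the amount of interaction has mostly been measured by the number $t$ of non-Gaussian gates. Following work of Mele and Herasymenko on states \cite{MH}, Austin, Morales and Gorshkov \cite{AMG} showed that circuits with constant $t$ can be learned in diamond distance in polynomial time. Iyer \cite{Iyer} independently obtained running time $\mathrm{poly}(n,2^t,1/\epsilon)$, which is polynomial up to $t=O(\log n)$. For gates of arbitrary strength one cannot go further, since $O(k)$ gates implement a Grover oracle on $k$ bits. This argument is standard for qubit circuits \cite{Zhao,Huang,GL}.

Counting gates charges a small rotation as much as a large one. Fermionic dynamics, however, often consists of many small non-Gaussian rotations acting in parallel. A Trotterized Hubbard model is an example: its gate count is large, but the interaction experienced by any one mode may be small. Such dynamics can be approximated by keeping only Majorana strings of low weight \cite{FFF,ZMT}. A bound on this weight is also an ingredient of the analysis in Ref.~\cite{AMG}. One may therefore hope to replace ``few gates'' by ``weak gates'' in the learning theorem. The Grover oracles above do not rule this out, because they use gates of full strength.

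In this work, we find the extent to which this replacement is possible. At constant interaction time and constant error, the number of gates can be raised from $O(\log n)$ to $\exp(O(\sqrt{\log n}))$ and no further. With $n$ gates, the query complexity is $n^{\Theta(\log n)}$. To our knowledge, no superpolynomial lower bound was previously known at bounded interaction time.

Our main contribution is the lower bound. We construct circuits with arbitrarily small constant interaction time that are at constant diamond distance from the identity, yet move a typical input by only $n^{-\Omega(\log n)}$. This requires exact cancellation of $\Omega(\log n)$ orders of an expansion. No ancilla can be assumed clean, since the learner chooses the input on every mode. We achieve the cancellation with a tree of weak gates that is traversed once downward and once upward. The construction borrows two ideas: rotating a qubit by a Hamming weight \cite{HS}, and building weak many-qubit rotations from short two-qubit pulses \cite{CBC}.

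The matching algorithm starts with the decoupling step of Refs.~\cite{AMG,Iyer}. It ends by sewing together Heisenberg-evolved operators, as Huang et al.\ \cite{Huang} and Grewal and Liang \cite{GL} do for qubits. In between, it recovers each evolved operator in spectral norm from its low-weight coefficients. For this we combine an operator-growth bound of the kind proved for spins by Kuwahara \cite{Kuw} with analytic continuation, in the manner of Refs.~\cite{Barv,WA}.

Section~\ref{review} fixes notation and Sec.~\ref{result} states the main bounds. Section~\ref{methods} describes the hard circuits and the algorithm. Section~\ref{other} treats the number of layers and the total angle. The longer proofs are in the Appendices.

\section{REVIEW: Fermionic circuits and Majorana weight}\label{review}

An $n$-mode system has Hermitian Majorana operators $\gamma_1,\dots,\gamma_{2n}$ with $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. We write $\gamma(u)=\sum_iu_i\gamma_i$ for $u\in\mathbb R^{2n}$, and $Z_j=-i\gamma_{2j-1}\gamma_{2j}$. A unitary $G$ is Gaussian if $G^\dagger\gamma(u)G=\gamma(Ou)$ for some $O\in\mathrm{SO}(2n)$.

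For $x\subseteq[2n]$, the string $\Gamma_x$ is the product of the $\gamma_i$ with $i\in x$, times a phase that makes it Hermitian. Its weight is $|x|$. The strings are orthonormal for $\langle A,B\rangle=2^{-n}\mathrm{tr}(A^\dagger B)$. We write $\nm{\cdot}_2$ for the associated normalized norm and $\nm{\cdot}$ for the spectral norm. The weight-$k$ part of $A$ is $A^{(k)}$, and $\Pk_k$ is the span of the strings of weight at most $k$. Gaussian conjugation preserves the space of operators of each weight.

The diamond distance $\Dd$ is half the diamond norm of the difference of two channels. If a unitary $U$ has eigenvalues $e^{i\alpha}$ and $e^{i\alpha'}$, an equal superposition of two such eigenvectors shows that
\begin{equation}\label{eig}
\Dd(U,I)\ge|\sin((\alpha-\alpha')/2)|.
\end{equation}

Fix an even constant $\kappa\ge4$. A \emph{layer} is a unitary $K=\exp(i\sum_a\theta_a\Gamma_{x_a})$, where the sets $x_a$ are pairwise disjoint and have even size at most $\kappa$. Each term counts as one gate, and the \emph{duration} of the layer is $\max_a|\theta_a|$. We consider circuits
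\begin{equation}\label{circ}
U=G_LK_L\cdots G_1K_1G_0
\end{equation}
with Gaussian $G_l$ and layers $K_l$. The \emph{interaction time} is the sum of the durations. The \emph{total angle} is the sum of $|\theta_a|$ over all gates. For example, Trotterizing a Hubbard model with on-site coupling $g$ and evolution time $T$ gives interaction time $|g|T/4$, whatever the hopping terms are. The circuits of Ref.~\cite{AMG} have constantly many layers with one gate each.

\section{RESULT}\label{result}

The learner has black-box access to a circuit of the form (\ref{circ}) with at most $t$ gates and interaction time at most $\lambda$. With probability at least $2/3$, it must output a classical description of a channel within diamond distance $\epsilon$ of $U$. Let $\Q$ be the least number of queries that suffices. Define
\begin{equation}\label{Phi}
N=\min(n,t),\qquad \ell=\log(2+1/\lambda),\qquad
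\Phi=\log\frac n\epsilon+\frac{\log N\,\log(N/\epsilon)}{\ell}.
\end{equation}

\begin{theorem}[Lower bound]\label{lower}
There are absolute constants $c>0$ and $N_0$ such that
\[
\Q\ge e^{c\Phi}
\]
whenever $\lambda>0$, $N\ge N_0$ and $\exp(-N^{1/3})\le\epsilon\le1/10$. This holds for adaptive learners with unlimited quantum memory and computation, which may also query $U^\dagger$ and controlled versions of $U$ and $U^\dagger$. The hard circuits use only weight-four gates, in $O(\log\log(N/\epsilon))$ layers.
\end{theorem}

\begin{theorem}[Matching algorithm]\label{upper}
Fix $\kappa$ and $\lambda_{\max}$. For $0<\lambda\le\lambda_{\max}$, $N\ge2$ and $\epsilon\le1/10$, there is a learner that uses $e^{O(\Phi)}$ queries and time. It queries only $U$, uses only parity-preserving operations, and outputs a circuit with at most $\kappa t/2$ ancillary modes.
\end{theorem}

The constant $\lambda_{\max}$ need not be small. Where both theorems apply, $\log\Q=\Theta(\Phi)$.

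\begin{corollary}
Fix $\kappa$ and $\epsilon\le1/10$.
\begin{enumerate}
\item[(a)] For fixed $\lambda>0$, polynomial-time learning is possible if and only if $t\le\exp(O(\sqrt{\log n}))$.
\item[(b)] For $t\ge n$ and bounded $\lambda$, we have $\Q=n^{\Theta(1+\log n/\ell)}$. This is polynomial if and only if $\lambda\le n^{-\Omega(1)}$.
\end{enumerate}
\end{corollary}

Our definition of Gaussian unitaries corresponds to the fermionic implementation of Ref.~\cite{AMG}. The results also hold in its qubit implementation, which allows $O\in\mathrm O(2n)$. The lower bound carries over because the class is larger. For the upper bound, one query on the vacuum shows whether $U$ changes parity, and if it does we learn $\gamma_1U$ instead. A parity-preserving circuit can be brought to the form (\ref{circ}) by moving factors of $\gamma_1$ through the layers, which changes only the signs of some angles.

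\section{METHODS}\label{methods}

Subsection~\ref{hard} constructs the hard circuits and proves Theorem~\ref{lower}. Subsection~\ref{alg} gives the algorithm of Theorem~\ref{upper}.

\subsection{The hard circuits}\label{hard}

We use the hybrid argument of Ref.~\cite{BBBV} in the following form. Proofs omitted from this subsection are in Appendix~\ref{appA}.

\begin{lemma}[Hybrid argument]\label{hybrid}
Suppose a class of unitaries contains $I$ and a random family $U_z$ with $\Dd(U_z,I)>2\epsilon$ for all $z$. Suppose $\Ex_z\nm{(U_z-I)\psi}\le\Delta$ for every unit vector $\psi$ on the system and any ancilla. Then learning the class takes at least $1/(3\Delta)$ queries, even with inverse and controlled queries.
\end{lemma}

We build the family from encoded qubits. Three orthonormal real combinations $b,\zeta,\zeta'$ of Majorana operators define Pauli operators
\begin{equation}\label{qubit}
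Z=ib\zeta,\qquad X=i\zeta\zeta',\qquad Y=ib\zeta'.
\end{equation}
Each qubit has its own block of consecutive modes, so that even operators on different blocks act on different tensor factors. Single-qubit rotations are Gaussian. Two-qubit Pauli rotations on disjoint pairs form a layer of weight-four gates, up to a Gaussian change of basis. Weak rotations on a few more qubits remain cheap.

\begin{lemma}[Weak many-qubit rotations, cf.\ Ref.~\cite{CBC}]\label{pulse}
Let $P$ be a Pauli string on at most five qubits and let $|\theta|\le\pi/2$. Then $e^{i\theta P}$ is exactly a product of at most $53$ one- and two-qubit Pauli rotations on the same qubits, each by an angle of size at most $3|\theta|^{1/8}$.
\end{lemma}

The hidden string enters through \emph{probes}. A probe is a block that contains one qubit and $m$ data modes, and it carries signs $z_1,\dots,z_m\in\{\pm1\}$. Let
\[
\mu=\frac1m\sum_{i=1}^mz_iZ_i,
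\]
where $Z_i$ belongs to the $i$th data mode. All our circuits commute with these $Z_i$. We may therefore work in a \emph{data sector}, a joint eigenspace of the $Z_i$, where $\mu$ is a number. This number is typically of order $m^{-1/2}$, but it equals $1$ when the data agree with $z$. Write $\Pi^0=(I+Z)/2$ and $\Pi^1=(I-Z)/2$ for the qubit's projectors.

\begin{lemma}[Probes]\label{probe}
For $\theta_0\in(0,\pi/2]$ there is a circuit $F$ on $O(m)$ modes, with $O(m)$ gates and interaction time $\theta_0$, that has the following property. In each data sector, $\Pi^1F\Pi^0$ is a scalar $\sigma(\mu)$ times a nonzero partial isometry, where
\[
|\sigma(\mu)|\le2|\mu|,\qquad\sigma(1)=\sin\theta_0.
\]
One can require in addition either that (a) $F$ has total angle $\theta_0$, or that (b) $F$ has four layers.
\end{lemma}

We next multiply the amplitudes of $D$ probes. Treating the probes one after another leaves time $\lambda/D$ for each and costs a factor $D^{-\Theta(D)}$ in amplitude. A tree reduces this cost to $e^{-O(\ell D)}$, which is what the tight bound needs.

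Take a complete binary tree of height $h$, and give each node $v$ two qubits, $v^{\rm in}$ and $v^{\rm out}$. Let $\Pi_v^0$ and $\Pi_v^1$ project them onto $00$ and $11$. The $D=2^{h+1}$ qubits at the leaves belong to $D$ separate probes. For a leaf $v$, let $V_v$ apply $F$ to both of its probes. For a node $v$ of height $j\ge1$ with children $v_1,v_2$, let
\begin{equation}\label{tree}
V_v=\exp\!\big(i\theta_jX_{v^{\rm out}}\Pi^1_{v_1}\Pi^1_{v_2}\big)\;V_{v_1}V_{v_2}\;\exp\!\big(i\theta_jX_{v^{\rm in}}\Pi^0_{v_1}\Pi^0_{v_2}\big).
\end{equation}
A node can pass from $00$ to $11$ only if both of its children do. This holds for every initial state of the other qubits, so none of them has to be clean.

\begin{lemma}[Transition amplitude of the tree]\label{treelem}
Let $V=V_{\rm root}$. In a data sector where the probes have values $\mu_1,\dots,\mu_D$, the operator $\Pi^1_{\rm root}V\Pi^0_{\rm root}$ is a nonzero partial isometry times
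\begin{equation}\label{s}
s=\prod_{p=1}^D\sigma(\mu_p)\prod_{j=1}^h(\sin\theta_j)^{D2^{-j}}.
\end{equation}
\end{lemma}

\begin{proof}
For a projector $\Pi$ on other qubits, $\langle1|e^{i\theta X\Pi}|0\rangle=i\sin\theta\,\Pi$. In Eq.~(\ref{tree}), only the right factor acts on $v^{\rm in}$ and only the left factor acts on $v^{\rm out}$. Hence $T_v=\Pi_v^1V_v\Pi_v^0$ satisfies
\[
T_v=-\sin^2\theta_j\;|11\rangle\langle00|_v\otimes T_{v_1}\otimes T_{v_2}.
\]
There are $D2^{-j-1}$ nodes of height $j$. Applying Lemma~\ref{probe} at the leaves gives the claim.
\end{proof}

The circuit $V$ itself still reveals $z$ at low order. To remove this information, set
\begin{equation}\label{B}
P=\Pi^0_{\rm root},\qquad R=V^\dagger\Pi^1_{\rm root}V,\qquad
B=e^{i\beta P}e^{i\beta R}e^{-i\beta P}e^{-i\beta R}.
\end{equation}
The projectors $P$ and $R$ are orthogonal when $s=0$, and in general $B=I+O(|s|)$. Finally, let $U_z$ consist of $r$ parallel copies of $B$ on disjoint modes, with independent uniform signs $z\in\{\pm1\}^{rDm}$. Parallel copies add their phases without adding interaction time.

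\begin{lemma}[The hard family]\label{family}
Let $m\ge16$ be even, $h\ge1$, $\theta_0,\dots,\theta_h\in(0,\pi/2]$ and $\beta\in(0,1]$. Define $s_*$ and $\xi\in[0,1]$ by
\begin{equation}\label{xi}
s_*=\prod_{j=0}^h(\sin\theta_j)^{D2^{-j}},\qquad
\sin(\xi/2)=2\sin^2(\beta/2)\,s_*\sqrt{1-s_*^2}.
\end{equation}
The following statements hold with an absolute constant $C_0\ge1$.
\begin{enumerate}
\item[(i)] $U_z$ has at most $C_0rDm$ modes and gates, and interaction time at most $C_0(\beta+\theta_0+\sum_{j\ge1}\theta_j^{1/8})$. With probe (a), its total angle is at most $C_0rD(\beta+\theta_0+\max_{j\ge1}\theta_j^{1/8})$. With probe (b), it has at most $C_0\log_2D$ layers.
\item[(ii)] $\Dd(U_z,I)\ge|\sin(r\xi/2)|$ for every $z$.
\item[(iii)] $\Ex_z\nm{(U_z-I)\psi}\le4r\,m^{-D/4}$ for every unit vector $\psi$.
\end{enumerate}
\end{lemma}

From now on, $m$ is the largest even integer with $C_0m^3\le N$. If $r\le m$ and $8\le D\le m$, then $U_z$ fits within $N$ modes and $N$ gates. If also $|\sin(r\xi/2)|>2\epsilon$, Lemmas~\ref{hybrid} and \ref{family} show that any class containing $I$ and the $U_z$ requires at least
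\begin{equation}\label{Qlow}
m^{D/8}/12=N^{\Omega(D)}
\end{equation}
queries. We will also use that $s_*\le1/2$ implies $\xi\ge\beta^2s_*/4$, by Eq.~(\ref{xi}).

\begin{proof}[Proof of Theorem~\ref{lower}]
It suffices to prove a bound for each of the two terms of $\Phi$.

For the first term, use the Gaussian unitaries $\exp(5i\epsilon\sum_{j\le n}z_jZ_j/n)$. By Eq.~(\ref{eig}), their distance from $I$ is at least $\sin5\epsilon>2\epsilon$. They satisfy Lemma~\ref{hybrid} with $\Delta=5\epsilon/\sqrt n$. Thus $\Q\ge\sqrt n/(15\epsilon)$, for any $t$ and $\lambda$.

For the second term, put $D_*=\log(N/\epsilon)/\ell$. We may assume that $D_*$ exceeds a large constant, since otherwise this term is $O(\log n)$. Use probe (b) and the angles
\[
\theta=\Big(\frac{\min(\lambda,1)}{4C_0}\Big)^8,\qquad\theta_j=2^{-8j}\theta,\qquad\beta=\theta.
\]
The interaction time is at most $C_0(2\theta+\theta^{1/8})\le\lambda$, for every height $h$. Since $\sin\theta_j\ge\theta_j/2$ and $\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$,
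\[
\tfrac12\ge s_*\ge\prod_{j\ge0}(2^{-8j-1}\theta)^{D2^{-j}}=(\theta/512)^{2D}.
\]
As $\log(1/\theta)=O(\ell)$, we obtain $\xi\ge e^{-C_1\ell D}$ for an absolute constant $C_1$.

Let $D$ be the largest power of two such that
\[
D\le m\qquad\text{and}\qquad C_1\ell D\le\log\frac m{10\epsilon}.
\]
For large $N$ we have $\log(m/10\epsilon)\ge\frac14\log(N/\epsilon)$, and the assumption on $\epsilon$ gives $D_*=O(m)$. Hence $D=\Theta(D_*)$ and $D\ge8$.

Take $r=\lceil10\epsilon/\xi\rceil$, which is at most $m$. Then $10\epsilon\le r\xi\le2$, so $\sin(r\xi/2)\ge10\epsilon/\pi>2\epsilon$. Equation~(\ref{Qlow}) gives $\Q\ge N^{\Omega(D_*)}$. The number of layers is $O(\log D)=O(\log\log(N/\epsilon))$.
\end{proof}

With probe (a), the data modes can be replaced by qubits, and the construction uses only one- and two-qubit Pauli rotations. The bound $n^{\Omega(\log n)}$ at error $1/10$ therefore also holds for $n$ qubits with free single-qubit gates and time-dependent all-to-all couplings acting for any fixed positive time. This is so even if, at each instant, each qubit is coupled to at most one other, with strength at most $1$. Constant-depth circuits with the same connectivity are learnable in polynomial time \cite{Huang}.

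\subsection{The learning algorithm}\label{alg}

The algorithm estimates the low-weight coefficients of evolved Majorana operators. Closeness to \emph{some} low-weight operator is not enough for this purpose, because truncation in the string basis can greatly increase the spectral norm. The next lemma shows that a suitably damped truncation works (see Appendix~\ref{appB} for the proof).

\begin{lemma}[Recovery from low weights]\label{extrap}
Let $0<\delta\le1/10$. For each class below, there are a cutoff $d$ and efficiently computable numbers $w_0,\dots,w_d\in[0,1]$ such that the map $\mathcal M(A)=\sum_{k\le d}w_kA^{(k)}$ satisfies
\[
\nm{A-\mathcal M(A)}\le\delta
\]
whenever $A=U^\dagger\gamma(u)U$, with $U$ in the class and $u$ a unit vector.
\begin{enumerate}
\item[(a)] Interaction time at most $\lambda\le\lambda_{\max}$: $\;d=O(1+\log(1/\delta)/\ell)$.
\item[(b)] At most $L$ layers: $\;d=(\kappa-1)^L$.
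\item[(c)] Total angle at most $\Lambda$: $\;d=O(\log(1/\delta)/\log\log(1/\delta))$.
\end{enumerate}
The implied constants depend only on $\kappa$ and on $\lambda_{\max}$ or $\Lambda$.
\end{lemma}

Set $M=\min(2n,\kappa t)$ and $\delta=\epsilon/(10M)$, and take $d$ and $w_k$ from Lemma~\ref{extrap}. Let
\begin{equation}\label{params}
J=(2M+2)^d,\qquad\eta=\delta^2/(16n^2J).
\end{equation}

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Estimate each entry $c_{jk}=\langle\gamma_j,U^\dagger\gamma_kU\rangle$ to within $\eta/(2n)$. Compute a singular-value decomposition $\hat c=O_b\Sigma O_a^T$ of the estimate, with increasing singular values. If necessary, negate the first column of $O_a$ or $O_b$ to make both determinants $1$. Define Gaussian unitaries by $G_a\gamma(u)G_a^\dagger=\gamma(O_au)$ and $G_b^\dagger\gamma(u)G_b=\gamma(O_bu)$. Let $W=G_a^\dagger UG_b^\dagger$.
\item For each $i\le M$ and each $x\subseteq[M]$ of odd size at most $d$, obtain an estimate $\hat c_{xi}$ of $\langle\Gamma_x,W^\dagger\gamma_iW\rangle$ to within $\eta$. Let $\hat A_i=\sum_xw_{|x|}\hat c_{xi}\Gamma_x$.
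\item With ancillary Majorana operators $\gamma_1',\dots,\gamma_M'$, output the circuit
\begin{equation}\label{out}
G_a\Big(\prod_{i\le M}e^{-\pi\gamma_i'\gamma_i/4}\Big)\Big(\prod_{i\le M}e^{\pi\gamma_i'\hat A_i/4}\Big)G_b,
\end{equation}
where each factor of the second product is Trotterized to error $\delta$. The ancillas start in the vacuum and are discarded.
\end{enumerate}

\begin{lemma}[Learning guarantee]\label{guar}
Let $U$ have at most $t$ gates and belong to one of the classes in Lemma~\ref{extrap}. With probability at least $2/3$, Algorithm~1 outputs a channel within diamond distance $\epsilon$ of $U$. It uses $\mathrm{poly}(n,1/\epsilon,J)$ queries and time.
\end{lemma}

See Appendix~\ref{appC} for the proof. Since $J=N^{O(d)}$, Theorem~\ref{upper} follows from Lemma~\ref{extrap}(a) and Lemma~\ref{guar}.

\section{Number of layers and total angle}\label{other}

There are two other natural ways to relax the gate count of Ref.~\cite{AMG}. The first is to count layers instead of gates.

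\begin{theorem}[Layers]\label{layers}
Fix $\kappa$. Circuits with at most $L\ge1$ layers and arbitrary angles can be learned in time $n^{O((\kappa-1)^L)}\mathrm{poly}(1/\epsilon)$. Conversely, there are absolute constants $c>0$ and $L_0$ such that, for large $n$, $L_0\le L\le\log_2n$ and $\epsilon\le1/10$, learning them requires at least $n^{c2^{cL}}$ queries.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{extrap}(b) and Lemma~\ref{guar}. For the lower bound take $N=n$, probe (b) and $r=\beta=1$. Let $D$ be the largest power of two with $D\le m$ and $C_0\log_2D\le L$, so that $D=2^{\Omega(L)}$. Choose $\theta_j=\pi/2$ for $j<h$, and $\sin^2\theta_h=1/\sqrt2$. Then $s_*=1/\sqrt2$ and $\sin(\xi/2)=\sin^2(1/2)>1/5$. Apply Eq.~(\ref{Qlow}).
\end{proof}

Thus polynomial-time learning extends to any constant number of layers, and to no unbounded number. With inverse queries, the upper bound is essentially an instance of the Pauli-sparsity framework of Ref.~\cite{GL}. The lower bound marks a difference from qubit circuits, which that framework learns in polynomial time up to depth $O(\log\log n)$. The difference comes from probe (b), where dense Gaussian unitaries let four layers read an average over $m$ modes.

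The second relaxation is to bound the total angle by a constant $\Lambda$. Each gate $\cos\theta+i\sin\theta\,\Gamma_x$ is a combination of two Gaussian unitaries. The whole circuit is therefore a combination of Gaussian unitaries whose coefficients have absolute sum at most $e^\Lambda$. This is the efficient regime of the classical simulation algorithms of Refs.~\cite{DK,ROK}. Nevertheless, no learner for this class runs in time $\mathrm{poly}(n,1/\epsilon)$.

\begin{theorem}[Total angle]\label{angle}
Fix $\kappa$ and $\Lambda>0$. For large $N$ and $\exp(-N^{1/3})\le\epsilon\le1/N$, the query and time complexities of learning circuits with at most $t$ gates and total angle at most $\Lambda$ are both
\[
(n/\epsilon)^{\Theta(1)}\,N^{\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{extrap}(c) and Lemma~\ref{guar}, since $\delta\ge\epsilon^2/(10\kappa)$. The Gaussian lower bound $\sqrt n/(15\epsilon)$ still applies.

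For the remaining factor, take probe (a) and $r=1$. Set $\beta$ and all $\theta_j$ equal to $\theta=(\min(\Lambda,1)/(4C_0D))^8$. The total angle is at most $\Lambda$. Also $1/2\ge s_*\ge(\theta/2)^{2D}$, so $\xi\ge D^{-C_2D}$ with $C_2$ depending only on $\Lambda$. Let $D\le m$ be the largest power of two with $D^{-C_2D}\ge10\epsilon$. Then $D=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ and $\sin(\xi/2)>2\epsilon$. Apply Eq.~(\ref{Qlow}).
\end{proof}

\section{CONCLUSION}

At constant interaction time and constant error, the learning results of Refs.~\cite{AMG,Iyer} extend to $\exp(O(\sqrt{\log n}))$ non-Gaussian gates, and this is optimal. A small amount of interaction spread over $O(\log\log n)$ layers is already superpolynomially harder to learn than any constant number of layers at full strength.

Three questions remain. First, our bounds match only for bounded $\lambda$. The constant in the exponent of Theorem~\ref{upper} grows doubly exponentially with $\lambda_{\max}$, and we do not know the true dependence. Second, the hard circuits use time-dependent control, so they give no bound for time-independent Hamiltonians. Third, they are close to the identity on typical inputs, which leaves open the time complexity of learning in an average-case distance.

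\appendix

\section{Details of the hard circuits}\label{appA}

\begin{proof}[Proof of Lemma~\ref{hybrid}]
Purify the learner, and let $\psi_k$ be its state before the $k$th query when the oracle is $I$. By telescoping, its final states for the oracles $I$ and $U_z$ differ in norm by at most $\sum_k\nm{(\mathcal O_{z,k}-I)\psi_k}$, where $\mathcal O_{z,k}$ is the $k$th oracle call.

Each term has expectation at most $\Delta$. For inverse queries this follows from $\nm{(U_z^\dagger-I)\psi}=\nm{(U_z-I)\psi}$. For controlled queries, apply the hypothesis to the component of $\psi_k$ in which the control is on.

No output is within $\epsilon$ of both $I$ and $U_z$. The final states therefore have trace distance at least $1/3$, and hence norm distance at least $1/3$. Averaging over $z$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pulse}]
Absorb the sign of $\theta$ into $P$. If $P$ acts on $k\ge3$ qubits, write $P=iP_1P_2$, where $P_1$ and $P_2$ are anticommuting signed Pauli strings on $2$ and $k-1$ qubits that overlap on one qubit. Define $\psi\in[0,\pi/2]$ by $\sin^2\psi=\sin\theta$, and let $\alpha=\frac12\arctan(\sin\psi)$. Since $\cos\theta=\cos\psi\sqrt{1+\sin^2\psi}$,
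\begin{align*}
e^{i\psi P_1/2}e^{i\psi P_2}e^{-i\psi P_1/2}
&=\cos\psi+i\sin\psi\cos\psi\,P_2+i\sin^2\psi\,P\\
&=\cos\theta\,e^{2i\alpha P_2}+i\sin\theta\,P
=e^{i\alpha P_2}e^{i\theta P}e^{i\alpha P_2}.
\end{align*}
Thus $e^{i\theta P}$ is a product of two rotations generated by $P_1$ and three generated by $P_2$. All five angles have size at most $\psi\le\frac\pi2\min(1,\sqrt\theta)$.

At most three rounds of this substitution are needed, and they give $5$, $17$ and $53$ rotations. An angle produced in round $i\le3$ has size at most $(\pi/2)^{2-2^{1-i}}\theta^{2^{-i}}\le3\theta^{1/8}$. The case $i=0$ covers $k\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{probe}]
(a) Take $F=e^{i\theta_0\mu X}=\prod_{j=1}^m\exp(i\theta_0z_jZ_jX/m)$, with one gate per layer. Then $\Pi^1F\Pi^0=\sin(\theta_0\mu)\,iX\Pi^0$.

(b) Besides the data modes, let the block contain Majorana operators $\chi_1,\dots,\chi_m$, $\chi_1',\dots,\chi_m'$, $\zeta$ and $\zeta'$. Put
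\[
\chi=\frac1{\sqrt m}\sum_j\chi_j,\qquad b=\frac1{\sqrt m}\sum_j\chi_j',\qquad
K=\exp\Big(\frac{\theta_0}4\sum_jz_jZ_j\chi_j\chi_j'\Big).
\]
The qubit is defined by $b,\zeta,\zeta'$ through Eq.~(\ref{qubit}). The unitary $K$ is one layer of duration $\theta_0/4$. Let
\[
a=K^\dagger\chi K=\cos(\theta_0/2)\,\chi+\frac{\sin(\theta_0/2)}{\sqrt m}\sum_jz_jZ_j\chi_j',\qquad F=(ab)^2.
\]
We have $ab=K^\dagger(\chi\zeta)K(\zeta b)$, and both $\chi\zeta$ and $\zeta b$ are Gaussian unitaries. So $F$ has four layers and interaction time $\theta_0$.

In a data sector, $a$ is a real unit combination of the $\chi_j$ and $\chi'_j$. Its overlap with $b$ is $\nu=\mu\sin(\theta_0/2)$. Write $a=\nu b+\sqrt{1-\nu^2}\,a_\perp$, where $a_\perp$ is a unit combination that anticommutes with $b$, $\zeta$ and $\zeta'$. Then
\[
F=(2\nu^2-1)I+2\nu\sqrt{1-\nu^2}\,a_\perp b.
\]
The unitary $a_\perp b$ anticommutes with $Z=ib\zeta$. Hence $\Pi^1F\Pi^0=\sigma(\mu)\,a_\perp b\,\Pi^0$ with $\sigma(\mu)=2\nu\sqrt{1-\nu^2}$. This satisfies $|\sigma(\mu)|\le2|\mu|$ and $\sigma(1)=\sin\theta_0$.
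\end{proof}

\begin{proof}[Proof of Lemma~\ref{family}]
(i) Unrolling Eq.~(\ref{tree}), the circuit $V$ applies the gates with targets $v^{\rm in}$ at heights $h,\dots,1$, then all the probes, and then the gates with targets $v^{\rm out}$ at heights $1,\dots,h$. In each pass, gates at the same height act on disjoint qubits and run in parallel.

Expanding the projectors writes each gate at height $j$ as a product of $16$ commuting Pauli rotations on at most five qubits, by angles $\pm\theta_j/16$. By Lemma~\ref{pulse}, height $j$ contributes $O(D2^{-j})$ gates in $O(1)$ layers, each of duration at most $3\theta_j^{1/8}$.

The circuit $B$ contains $V$ or $V^\dagger$ four times. Its other factors are Gaussian unitaries and four two-qubit rotations by $\pm\beta/4$. The $r$ copies run in parallel. Together with Lemma~\ref{probe}, this gives all the counts.

For (ii) and (iii), fix a data sector. By Lemma~\ref{treelem}, $PRP=T_{\rm root}^\dagger T_{\rm root}$ is $s^2$ times a nonzero projector. Therefore
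\[
\nm{[P,R]}^2=\nm{(I-P)RP}^2=\nm{PRP-(PRP)^2}=s^2(1-s^2).
\]
Since $e^{i\beta P}=I+(e^{i\beta}-1)P$, and likewise for $R$, in this sector we have
\begin{equation}\label{Bnorm}
\nm{B-I}=\nm{[e^{i\beta P},e^{i\beta R}]}=4\sin^2(\beta/2)\,|s|\sqrt{1-s^2}.
\end{equation}

(ii) In the sector where $Z_j=z_j$ for all data modes, $s=s_*$ and the $r$ copies of $B$ are identical. By Eq.~(\ref{Bnorm}), $B$ has an eigenvalue $e^{\pm i\xi}$ there for some choice of sign. So $U_z$ has an eigenvalue $e^{\pm ir\xi}$. Since $m$ is even, there is also a sector where every $\mu_p$ vanishes, and there $U_z=I$. Apply Eq.~(\ref{eig}).

(iii) Equations~(\ref{s}) and (\ref{Bnorm}) give $\nm{B-I}^2\le16\prod_p(4\mu_p^2)$ in each sector. For a fixed sector and uniform $z$, the $\mu_p$ are independent with $\Ex\mu_p^2=1/m$. The sectors are orthogonal and do not depend on $z$. Decomposing $\psi$ over them gives
\[
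\Ex_z\nm{(B-I)\psi}^2\le16(4/m)^D\le16\,m^{-D/2}.
\]
Finally, $\nm{(B_1\cdots B_r-I)\psi}\le\sum_{k=1}^r\nm{(B_k-I)\psi}$ for the $r$ copies $B_k$.
\end{proof}

\section{Recovery from low weights}\label{appB}

In this Appendix we prove Lemma~\ref{extrap}. We use two classical inequalities of Bernstein \cite{Boas,DL}. Both extend to operator-valued functions by taking matrix elements.
\begin{enumerate}
\item[(B1)] If $f$ is a finite linear combination of functions $e^{i\omega y}$ with $\omega\in[-\Omega,\Omega]$, then $|f'(0)|\le\Omega\sup_{y\in\mathbb R}|f(y)|$.
\item[(B2)] If $f$ is a polynomial of degree at most $k$, then $|f(\rho)|\le\mathcal R(\rho)^k\max_{[-1,1]}|f|$ for all $\rho\in\mathbb C$, where $\mathcal R(\rho)=\max_\pm|\rho\pm\sqrt{\rho^2-1}|$.
\end{enumerate}
The function $\mathcal R$ is continuous, equals $1$ on $[-1,1]$, and is at most $3|\rho|$ when $|\rho|\ge1$.

Define $\mathcal N_\rho(A)=\sum_k\rho^kA^{(k)}$, and put $q=\kappa-2\ge2$.

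\begin{lemma}[Rescaling by weight]\label{noise}
If $A\in\Pk_k$ and $\rho\in\mathbb C$, then $\nm{\mathcal N_\rho(A)}\le\mathcal R(\rho)^k\nm A$.
\end{lemma}

\begin{proof}
First let $\rho\in[-1,1]$. Add $n$ modes, apply the Gaussian conjugation that sends $\gamma_i$ to $\rho\gamma_i+\sqrt{1-\rho^2}\gamma_i'$, and take the normalized partial trace over the added modes. This maps $A$ to $\mathcal N_\rho(A)$, and no step increases the spectral norm. For general $\rho$, apply (B2).
\end{proof}

\begin{lemma}[Growth of the weight]\label{dyson}
Let $A\in\Pk_k$ with $k\ge1$, and let $U$ have interaction time at most $\lambda$. Then $U^\dagger AU=\sum_{j\ge0}A_j$, where $A_j\in\Pk_{k+qj}$ and
\begin{equation}\label{gen}
\sum_jy^j\nm{A_j}\le(1-2q\lambda y)^{-k/q}\nm A\qquad\text{for }0\le y<\frac1{2q\lambda}.
\end{equation}
If the total angle is at most $\Lambda$, then also $\nm{A_j}\le(2\Lambda)^j\nm A/j!$.
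\end{lemma}

\begin{proof}
Let $H=\sum_a\theta_a\Gamma_{x_a}$ generate a layer of duration $\tau$. A string $\Gamma_x$ commutes with $\Gamma_{x_a}$ unless $x$ meets $x_a$. Hence $[H,A]\in\Pk_{k+q}$. Moreover,
\[
e^{-iyH}\Gamma_xe^{iyH}=\Gamma_x\exp\Big(2iy\sum_a{}'\,\theta_a\Gamma_{x_a}\Big),
\]
where the sum runs over the at most $|x|$ terms that anticommute with $\Gamma_x$. So $e^{-iyH}Ae^{iyH}$ has frequencies in $[-2k\tau,2k\tau]$, and its norm is constant. By (B1),
\begin{equation}\label{comm}
\nm{[H,A]}\le2k\tau\nm A.
\end{equation}
Both conclusions also hold for Gaussian conjugates of $H$.

Move all Gaussian unitaries in Eq.~(\ref{circ}) to the left. Up to a Gaussian factor, $U$ is then a time-ordered exponential over an interval of length at most $\lambda$, and its generator obeys Eq.~(\ref{comm}) with $\tau=1$. Let $A_j$ be the term of the Dyson series for $U^\dagger AU$ with $j$ nested commutators. Then $A_j\in\Pk_{k+qj}$ and
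\[
\nm{A_j}\le\frac{(2\lambda)^j}{j!}\,k(k+q)\cdots(k+(j-1)q)\,\nm A.
\]
The binomial series gives Eq.~(\ref{gen}). Using $\nm{[H,A]}\le2\sum_a|\theta_a|\,\nm A$ in place of Eq.~(\ref{comm}) gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{extrap}]
Let $A=U^\dagger\gamma(u)U=\sum_jA_j$, as in Lemma~\ref{dyson} with $k=1$.

\emph{Part (a) for small $\lambda$.} Define $r$ by $(3r)^q=1/(4q\lambda)$, and suppose that $r\ge2$. For $|\rho|=r$, Lemmas~\ref{noise} and \ref{dyson} give
\[
\nm{\mathcal N_\rho(A)}\le\sum_j(3r)^{1+qj}\nm{A_j}\le6r.
\]
Cauchy's estimate gives $\nm{A^{(k)}}\le6r^{1-k}$. With all $w_k=1$, the error is at most $12r^{-d}$. Since $\log r=\Omega(\ell)$, the stated $d$ suffices.

\emph{Part (a) for the remaining $\lambda$.} Now $\ell=\Theta(1)$, and we need $d=O(\log(1/\delta))$. We first approximate $A$ by low-weight operators. We then bound $\mathcal N_\rho(A)$ near $[-1,1]$, and finally continue from $\rho=0$ to $\rho=1$.

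Cut the circuit into $p=\lceil8q\lambda_{\max}\rceil$ pieces of interaction time at most $1/(8q)$, splitting layers where necessary. Consider one piece acting on an operator in $\Pk_k$. By Eq.~(\ref{gen}) with $y=2$, dropping the terms with $j>k$ causes a relative error of at most $2^{-k/2-1}$. The result lies in $\Pk_{(q+1)k}$.

Start from $\gamma(u)\in\Pk_k$, for any $k\ge1$, and truncate in this way after each piece. At step $i=0,\dots,p-1$ the weight bound is $(q+1)^ik\ge k+2i$, so the relative error is $e_i\le2^{-k/2-1-i}$. With $\omega=(q+1)^p$, we obtain $B_k\in\Pk_{\omega k}$ such that
\[
\nm{A-B_k}\le\prod_i(1+e_i)-1\le2^{1-k/2}.
\]
Set $B_0=0$. Then $A=\sum_{k\ge1}(B_k-B_{k-1})$ and $\nm{B_k-B_{k-1}}\le5\cdot2^{-k/2}$.

Choose $\alpha\in(0,1]$, depending only on $\omega$, so that $\mathcal R(\rho)^\omega\le2^{1/4}$ within distance $2\alpha$ of $[-1,1]$. In that region, Lemma~\ref{noise} gives
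\begin{equation}\label{strip}
\nm{\mathcal N_\rho(A)}\le5\sum_{k\ge1}2^{-k/4}<27.
\end{equation}

Define
\[
\varphi(y)=-\alpha\log\!\big(1-(1-e^{-1-1/\alpha})y\big),\qquad
y_0=\frac{1-e^{-1/\alpha}}{1-e^{-1-1/\alpha}}\in(0,1).
\]
Then $\varphi(0)=0$ and $\varphi(y_0)=1$, and the Taylor coefficients of $\varphi$ are nonnegative. For $|y|\le1$ we have $-\alpha\log2\le\mathrm{Re}\,\varphi(y)\le1+\alpha$ and $|\mathrm{Im}\,\varphi(y)|\le\pi\alpha/2$. So $\varphi(y)$ is within distance $2\alpha$ of $[-1,1]$.

By Eq.~(\ref{strip}), the Taylor coefficients of $f(y)=\sum_k\varphi(y)^kA^{(k)}$ have norm at most $27$. Also $f(y_0)=A$. The degree-$d$ Taylor polynomial of $f$, evaluated at $y_0$, is therefore within $27y_0^{d+1}/(1-y_0)$ of $A$. It equals $\sum_{k\le d}w_kA^{(k)}$, where
\[
w_k=\sum_{j\le d}y_0^j\,[y^j]\varphi(y)^k
\]
and $[y^j]$ extracts a Taylor coefficient. By nonnegativity, $0\le w_k\le\varphi(y_0)^k=1$. Since $y_0<1$ is a constant, $d=O(\log(1/\delta))$ suffices.

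\emph{Part (b).} A layer maps each $\gamma_i$ into $\Pk_{\kappa-1}$, so it maps $\Pk_k$ into $\Pk_{(\kappa-1)k}$. Thus $A\in\Pk_d$, and we take all $w_k=1$.

\emph{Part (c).} For $|\rho|=r\ge1$, Lemmas~\ref{noise} and \ref{dyson} give $\nm{\mathcal N_\rho(A)}\le3r\exp(2\Lambda(3r)^q)$. Cauchy's estimate with $r=k^{1/q}$ gives $\nm{A^{(k)}}\le k^{-k/q}e^{O(k)}$. With all $w_k=1$, the error is $d^{-\Omega(d)}$ for large $d$.
\end{proof}

\section{Details of Algorithm 1}\label{appC}

\begin{proof}[Proof of Lemma~\ref{guar}]
\emph{Estimation.} Let $\gamma_0$ belong to one extra mode, and let $|x|$ be odd. Start in the maximally mixed state, measure $i\gamma_0\Gamma_x$, apply $W$, and measure $i\gamma_0\gamma_i$. The product of the two outcomes is $\pm1$ and has mean $\langle\Gamma_x,W^\dagger\gamma_iW\rangle$. This experiment preserves parity and uses one query. With $U$ in place of $W$, it also estimates the entries of $c$.

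There are at most $4n^2+MJ$ quantities to estimate. By Hoeffding's inequality, $\mathrm{poly}(n,J,1/\eta)$ repetitions give all the required accuracies with probability at least $2/3$. We assume from now on that they hold.

\emph{Structure of the evolved operators.} We use the compression property of Refs.~\cite{MH,AMG}. Moving the Gaussian unitaries to the left writes $W=G\tilde W$. Here $G$ is Gaussian, and $\tilde W$ is an even element of the algebra generated by $\gamma(E)$, for a subspace $E$ of dimension at most $M$. Let $G^\dagger\gamma(u)G=\gamma(Ou)$, and write $A(u)=W^\dagger\gamma(u)W$ and $A_i=A(e_i)$. Then $A(u)-\gamma(Ou)$ lies in the algebra of $E$, and it vanishes when $Ou\perp E$.

The same decomposition for $U$ shows that the contraction $c$ has at least $2n-M$ singular values equal to $1$. Since $\nm{\hat c-c}\le\eta$, the last $2n-M$ singular values of $\hat c$ are at least $1-\eta$. Let $Y$ be the span of the $e_i$ with $i>M$. For every unit vector $u\in Y$,
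\begin{equation}\label{dec}
\langle\gamma(u),A(u)\rangle=(O_bu)^Tc\,(O_au)\ge1-2\eta,
\qquad\text{so}\qquad\nm{A(u)-\gamma(u)}_2\le2\sqrt\eta.
\end{equation}

\emph{Passing to the spectral norm.} Suppose $B$ lies in the algebra of a subspace of dimension at most $2M+1$. In an orthonormal basis adapted to this subspace, $\mathcal M(B)$ contains at most $J$ strings. Since $0\le w_k\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\nm{\mathcal M(B)}\le\sqrt J\,\nm B_2.
\end{equation}

Lemma~\ref{extrap} applies to $W$ and to the identity. For a unit vector $u\in Y$, the operator $A(u)-\gamma(u)$ lies in the algebra of $E+\mathrm{span}(u,Ou)$. Equations~(\ref{dec}) and (\ref{cs}) therefore give
\[
\nm{A(u)-\gamma(u)}\le2\delta+2\sqrt{J\eta}.
\]
If $Ou\perp E$, this operator equals $\gamma(Ou-u)$, and its spectral norm is at most $2\sqrt\eta$. Choose an orthonormal basis of $Y$ in which all but at most $M$ vectors satisfy $Ou\perp E$. Summing over this basis and using Eq.~(\ref{params}),
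\begin{equation}\label{sumY}
\sum_u\nm{A(u)-\gamma(u)}\le2M\delta+4n\sqrt{J\eta}\le3M\delta.
\end{equation}

Now let $i\le M$, and let $\bar A_i$ be the part of $A_i$ on strings contained in $[M]$. Since $A_i$ is odd, its part on strings containing a given $j>M$ has $2$-norm
\[
\tfrac12\nm{\{A_i,\gamma_j\}}_2=\tfrac12\nm{\{A_i,\gamma_j-A_j\}}_2\le2\sqrt\eta.
\]
Thus $\nm{A_i-\bar A_i}_2^2\le8n\eta$. The difference lies in the algebra of $E+\mathrm{span}(Oe_i,e_1,\dots,e_M)$, so Eq.~(\ref{cs}) applies. We obtain
\begin{align}
\nm{A_i-\hat A_i}&\le\nm{A_i-\mathcal M(A_i)}+\nm{\mathcal M(A_i-\bar A_i)}+\nm{\mathcal M(\bar A_i)-\hat A_i}\notag\\
&\le\delta+\sqrt{8nJ\eta}+J\eta\le3\delta.\label{Ahat}
\end{align}

\emph{Sewing.} For the analysis, extend the ancillas to a full copy $\gamma_1',\dots,\gamma_{2n}'$ of the system. Let $S_u=\exp(\pi\gamma'(u)\gamma(u)/4)$. These unitaries commute for orthogonal $u$, and their product over an orthonormal basis of a subspace does not depend on the basis.

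Let $S_M$ and $S_Y$ be the products for $Y^\perp$ and $Y$, and let $S=S_YS_M$. Then $S^\dagger\gamma_iS=-\gamma_i'$, so $W'=S^\dagger WS$ is an even operator on the ancillas alone. Moreover,
\[
W'^\dagger W=S_M^\dagger S_Y^\dagger\,(W^\dagger S_YW)(W^\dagger S_MW),
\qquad W^\dagger S_uW=e^{\pi\gamma'(u)A(u)/4}.
\]

The exponential is $1$-Lipschitz on anti-Hermitian operators. These include $\gamma_i'\hat A_i$, because $\hat A_i$ is odd and Hermitian. By Eq.~(\ref{sumY}), replacing $W^\dagger S_YW$ by $S_Y$ costs at most $3M\delta$. By Eq.~(\ref{Ahat}), replacing $A_i$ by $\hat A_i$ for all $i\le M$ costs at most $3M\delta$. Trotterization costs at most $M\delta$.

The output (\ref{out}) is therefore within $7M\delta<\epsilon$ of $G_aW'^\dagger WG_b=W'^\dagger U$ in spectral norm. Discarding the ancillas gives a channel within diamond distance $\epsilon$ of $U$.

Each $\gamma_i'\hat A_i$ is a sum of at most $J$ even strings with coefficients of size at most $1$, so $O(J^2/\delta)$ first-order Trotter steps suffice. Every step of the algorithm thus takes time $\mathrm{poly}(n,1/\epsilon,J)$.
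\end{proof}

\end{document}
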